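# How Long Must the Hopping Key Be? Key Recycling in Multi-Band Anti-Jamming Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-jamming games usually assume that each sender shares an unlimited random hopping sequence with its receiver. We ask how much secret key is needed when a computationally unbounded jammer learns from the channels it scans. For one user, we determine the value of the game at every key rate. The key is consumed per jamming event rather than per hop, and under a mild condition a user with less key should hop *more* often. For any number of users, we characterize the least key rate that reproduces uniformly random hopping, and attain it with a polynomial-time generator. The collision avoidance protocol turns out to be decisive. If all colliding users leave the channel, finite keys always run out. If a random one wins the channel, collisions replenish the keys, and finite keys can last forever. For the $K$-staying policy and a jammer scanning $m$ of $M\gg m$ channels, the transition occurs at $(2+o(1))(K+1)^2m\log_2(M/m)$ users.

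## I. Introduction

Frequency hopping protects a link only as long as the jammer cannot predict the next channel. In the anti-jamming games of [1]–[3], a user weighs the cost of a hop against the growing risk of being found by a sweeping jammer, and the optimal policy hops after a fixed number of successful slots. Im and Lee [3] treated ad hoc networks of several users and compared two collision avoidance protocols. They also pointed out that the users may eventually learn the jammer's pattern.

The opposite danger is excluded in [3] by giving each pair a pseudo-random sequence that is assumed to be long enough. Any such sequence comes from a finite key, and every scan reveals something about that key. We ask how long the key must be, and what the users should do if it is shorter.

Jammers that listen in order to learn were considered in [4], which designs protocols for one pair, and in [5], which studies combinatorial families of hopping sequences. The closest general theory concerns repeated games with bounded entropy [6]–[9]. There the value is a concave envelope of entropy–payoff pairs, and we follow that theory in using the chain rule for converses and hashing [9] for achievability. Its theorems concern games without a state, in which the opponent observes the actions exactly or through a fixed channel. Here the jammer chooses what to observe, the users do not see that choice, and staying in a channel creates memory.

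The case of one user, one scanned channel and free hops is related to prediction with expert advice under bandit feedback. The constant $\kappa_1$ below appears, for $m=1$, in the mistake bound of [10]. Recycling random bits by hashing is due to [11], and the multi-party leftover hash lemma to [12]. A dedicated protocol in which two devices establish a key through hopping collisions was proposed in [13]. We use only the collisions that the network produces anyway.

Our contributions are as follows.

- For any number of users, we characterize the key rate needed to reproduce uniformly random hopping against every jammer (Theorem 1).
- For one user, we find the value of the game in closed form for all key rates, costs and band sizes (Theorem 2). We also determine exactly when the key consumption increases with the staying-threshold (Theorem 3).
- We separate the two protocols of [3]. Finite keys never suffice under the all-hopping protocol. Under the random protocol there is a sharp transition in the number of users (Theorems 4 and 5).

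Section II states the problem and Section III develops key recycling. Sections IV and V treat the single-user and multi-user cases, and Section VI concludes. Logarithms are binary, $h$ is the binary entropy function, and the distance between laws is total variation.

## II. Problem Statement

### A. User model

We use the network of [3], with $n$ sender-receiver pairs (users) and $M$ channels. A user enters each slot either by staying in its channel or by hopping, and all users hop into slot 1. A stayer communicates, and hoppers who land on its channel are blocked. If $\nu\ge1$ hoppers land on a channel without a stayer, one of two protocols applies.

- *All-hopping protocol:* the hopper communicates if $\nu=1$, and all are blocked otherwise.
- *Random protocol:* a uniformly chosen hopper communicates, and the others are blocked.

Both ends of pair $i$ observe its outcome $O_{i,t}$ in slot $t$: success, jammed or blocked. A success earns $R>0$, being jammed costs $L>0$, and a hop costs $C\ge0$. A jammed or blocked user must hop. Under the *$K$-staying policy*, a user also hops after $d=K+1$ consecutive successes since its last hop.

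If user $i$ hops into slot $t$, it goes to channel $Z_{i,t}\in[1:M]$. In the *ideal network* of [3], all $Z_{i,t}$ are independent and uniform.

### B. Jammer model

The jammer scans $m$ channels per slot, where $T=M/m\ge2$ is an integer. It observes the set $Y_t$ of scanned channels that carry a communication, and jams them. It observes neither user identities nor the collision avoidance phase.

The jammer knows the users' algorithms and has unlimited computing power. Its scans in slot $t$ are any function of $Y^{t-1}=(Y_1,\dots,Y_{t-1})$. Randomized jammers are mixtures of these, so our guarantees cover them too.

### C. Hopping from a finite key

Each pair $i$ holds its own independent, uniform $B$-bit key $W_i$. A *generator* computes $Z_{i,t}$ from $W_i$ and $O_i^{t-1}$. The pairs have no other common randomness and send no key material in their payload.

Fix $K\in[0:T-1]$. The *configuration* $\Xi_t$ records, for every user, its channel, whether it hopped into slot $t$, its outcome, and its number of successes since its last hop.

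A generator is *$\epsilon$-faithful for $N$ slots* if, for every jammer and every $t\le N$, the law of $(Y^t,\Xi_t)$ is within $\epsilon$ of its law in the ideal network. Each expected per-slot reward is then within $\epsilon(R+L+C)$ of its ideal value.

The *key rate* $\kappa$ is the infimum of those $\rho$ for which $\epsilon_N$-faithful generators for $N$ slots exist with $B\le\rho N$ and $\epsilon_N\to0$. We say that *finite keys suffice* if, for every $\epsilon>0$, one generator with a finite key is $\epsilon$-faithful for all $N$.

## III. Key Recycling

Let $\Gamma_t$ be the entropy of the tie-breaks in slot $t$. Under the random protocol, it is the sum of $\log\nu$ over channels with $\nu\geq1$ hoppers and no stayer. Under the all-hopping protocol, it is zero. In both cases $\Gamma_t\le n$, and $\Gamma_t$ is a function of $\Xi_t$. In the ideal network, define

$$D_N=\max_{\text{jammers}}\Big\{H(Y^N)-\sum_{t=1}^N\mathbb E\Gamma_t\Big\}.\tag{1}$$

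**Theorem 1.** *The limit $D=\lim D_N/N$ exists, and $\kappa=\max(D,0)/n$. Finite keys suffice if $D<0$, and do not suffice if $D>0$. The generators can be taken to run in polynomial time.*

Each pair must recycle its key alone, so a bound on the total secrecy left in the network is not enough. We first show that this secrecy is spread evenly over the users. Constants in this section may depend on $n$, $M$ and $K$.

Let $A_i=(Z_i^N,O_i^N)$, let $A_S=(A_i)_{i\in S}$, and let $A=A_{[1:n]}$. Given the past and the destinations in slot $t$, the outcome vector is uniform over $2^{\Gamma_t}$ values. Since $A$ determines $Y^N$,

$$\Lambda_N:=\min_{\text{jammers}}H(A\mid Y^N)=nN\log M-D_N.\tag{2}$$

**Lemma 1.** *There is a constant $c$ such that, in an ideal network run for $q$ slots from any configuration against any jammer,*

$$H(A_S\mid Y^q)\ge\frac{|S|}{n}\Lambda_q-c\qquad\text{for all }S\subseteq[1:n].$$

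*Moreover, $\Lambda_N/N$ converges.*

*Proof.* Let $\tau$ be the first slot into which all users hop, or $q+1$ if there is none. In a slot with a stayer, all hoppers land on stayers' channels with probability at least $M^{-n}$. After at most $K$ such slots in a row, no stayer remains. Hence $\mathbb E\tau$ is bounded by a constant.

Condition on everything before slot $\tau$. What follows is a fresh ideal network of $q-\tau+1$ slots. Its law is invariant under permutations of the users, and these leave the jammer's observations unchanged. Given those observations, the entropy of the remaining records of $k$ users is therefore concave in $k$ and vanishes at $k=0$. So it is at least $(k/n)\Lambda_{q-\tau+1}$. Since $\Lambda_{j+1}\le\Lambda_j+n\log(3M)$, averaging proves the inequality.

Next, the first $N$ slots and the following $q$ slots are conditionally independent given $(Y^N,\Xi_N)$. Conditioning on $\Xi_N$ costs a bounded amount of entropy. The inequality with $S=[1:n]$ thus gives $\Lambda_{N+q}\ge\Lambda_N+\Lambda_q-O(1)$, and Fekete's lemma applies. ∎

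**Lemma 2.** *For each $\delta>0$ there is an integer $q$ with the following property. Run the ideal network for $Q$ slots, where $q$ divides $Q$, from any configuration against any jammer. Independently of the run, choose independent hash functions $f_1,\dots,f_n$ from a pairwise independent family with output length*

$$b=\max\{0,\lfloor Q(\log M-D/n-3\delta)\rfloor\}.$$

*Then, up to distance $2^{-\Omega(Q)}$, the vector $(f_1(A_1),\dots,f_n(A_n))$ is uniform and independent of $(f_1,\dots,f_n,Y^Q,\Xi_Q)$.*

*Proof.* Assume $b>0$. Divide the run into blocks of $q$ slots. Let $V_j$ consist of the jammer's observations in block $j$ and the configuration at its end, and let $V=(V_j)_j$. Block $j$ depends on the past only through $V_1,\dots,V_{j-1}$. Therefore

$$-\log P(A_S\mid V)=\sum_j-\log P(A_S^{(j)}\mid V_1,\dots,V_j),$$

where $A_S^{(j)}$ is the part of $A_S$ in block $j$.

Each term lies in $[0,qn\log(2M)]$. By Lemma 1, its conditional mean given the past is at least $(|S|/n)\Lambda_q-O(1)$. For large $q$ and nonempty $S$, this exceeds $|S|q(\log M-D/n-\delta)$. By Azuma's inequality, except with probability $2^{-\Omega(Q)}$,

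$$P(A_S\mid V)\le2^{-|S|(b+\delta Q)}\quad\text{for all nonempty }S.\tag{3}$$

Fix $V=v$, and discard the values of $A$ that violate (3). Let $p(w)$ be the remaining conditional mass that is hashed to $w\in\{0,1\}^{nb}$. Its mean over the hash functions does not depend on $w$. Two values of $A$ that agree exactly on the users in $S$ both hash to $w$ with probability $2^{-2nb+|S|b}$. The pairs with $S=\emptyset$ contribute at most $(\mathbb Ep(w))^2$ to the second moment, so (3) gives

$$\operatorname{Var}p(w)\le2^{-2nb}\sum_{S\ne\emptyset}2^{-|S|\delta Q}\le2^{-2nb+n-\delta Q}.$$

Thus $\mathbb E\sum_w|p(w)-\mathbb Ep(w)|\le2^{(n-\delta Q)/2}$. Restoring the discarded mass and averaging over $v$ completes the proof. ∎

*Proof of Theorem 1.* The limit exists by (2) and Lemma 1.

*Converse.* Run an $\epsilon$-faithful generator against a jammer attaining (1). The keys and outcomes determine $Y^N$, so in this run $H(Y^N)\le nB+\sum_t\mathbb E\Gamma_t$. The sequence $Y^N$ takes at most $2^{mN}$ values, so its entropy is within $\epsilon mN+1$ of the ideal value. Each $\mathbb E\Gamma_t$ is within $\epsilon n$ of the ideal value. Hence

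$$nB\ge D_N-\epsilon(m+n)N-1.$$

This gives the lower bound on $\kappa$ and the claim for $D>0$.

*Achievability.* Time is divided into epochs of $Q$ slots. Each pair spends $O(Q)$ key bits once on a secret affine Toeplitz hash function $f_i$. In every epoch it proceeds as follows.

1. It reduces a working key of $\lceil Q(\log M+\delta)\rceil$ bits modulo $M^Q$ to obtain its $Q$ destinations. A uniform working key gives destinations within $2^{-\delta Q}$ of uniform.
2. At the end of the epoch it hashes these destinations and its outcomes to $b$ bits.
3. It uses those bits as its next working key, filling any deficit from $W_i$ and storing any surplus.

Suppose that, at the start of an epoch, the hash functions, working keys and unused bits are jointly uniform and independent of the past observations and the configuration. By Lemma 2, the same holds at the start of the next epoch, up to distance $2^{-\Omega(Q)}$. The future depends only on these variables, so the errors add over epochs.

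Each epoch takes at most $Q(\max(D,0)/n+4\delta)+2$ new bits from $W_i$. Taking $Q$ of order $\sqrt N$, and then letting $\delta\to0$, gives the formula for $\kappa$.

If $D<0$, take $\delta=-D/(5n)$. Each epoch then leaves a surplus of at least $\delta Q-2$ bits. For large $Q$, the surplus of $Q$ epochs pays for a new hash function and working key for epochs of length $Q+q$. Continue in this way from an initial length $Q_0$. The initial key has $O(Q_0)$ bits, and the total error is at most $\sum_{Q\ge Q_0}Q\,2^{-\Omega(Q)}$. This tends to zero as $Q_0\to\infty$. ∎

## IV. Key-Limited Game in the Single-User Environment

Let $n=1$. We now optimize over policies as well as generators. The decision to stay or hop may be any function of the past outcomes, which includes the state-based policies of [3]. The destination may be any function of the key and the past outcomes, and need not be close to uniform. Let $U_N(B)$ be the largest expected total reward over $N$ slots that such a strategy guarantees against every jammer. Unlike [3], we do not discount.

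A *dwell* is the period from one hop to the next. For $d\in[1:T]$, define

$$\ell_d=\frac{d(2T+1-d)}{2T},\qquad u_d=R-\frac{(R+L)d/T+C}{\ell_d},$$

$$\kappa_d=\frac{2\,(\log M+\chi(d/T))}{2T+1-d},\qquad \chi(a)=\frac{1-a}{a}\log\frac1{1-a},\tag{4}$$

with $\chi(1)=0$.

**Lemma 3.** *The $(d-1)$-staying policy has key rate $\kappa_d$. In the ideal network, its expected reward over $N$ slots is at least $Nu_d-O(1)$ against every jammer.*

*Proof.* The jammer knows when each dwell begins. If it would detect nothing, it would scan some $k\le dm$ distinct channels during the dwell. Its observation of the dwell then has $k$ outcomes of probability $1/M$ and one of probability $1-k/M$. The entropy is nondecreasing in $k$, and equals $\ell_d\kappa_d$ at $k=dm$.

The dwell ends in jamming with probability at most $d/T$, and its mean length is at least $\sum_{j=0}^{d-1}(1-j/T)=\ell_d$. A cyclic sweep attains all three bounds.

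Thus the entropy of each dwell is at most $\kappa_d$ times its mean length, with equality for the sweep. Since $u_d\le R$, its mean reward is at least $u_d$ times its mean length. Summing over the dwells that begin by slot $N$ gives the reward bound and $D_N=N\kappa_d+O(1)$. Now apply Theorem 1. ∎

Let $v$ be the smallest concave nondecreasing function on $[0,\infty)$ such that $v(0)\ge-L-C$ and $v(\kappa_d)\ge u_d$ for all $d\in[1:T]$.

**Theorem 2.** *For all $N$ and $B$, we have $U_N(B)\le Nv(B/N)+C$. For every $\rho\ge0$,*

$$\lim_{N\to\infty}\frac{U_N(\lfloor\rho N\rfloor)}N=v(\rho).$$

*Proof.* Any keyless strategy earns at least $-L-C$ per slot. Time-sharing between such a strategy and those of Lemma 3, using disjoint parts of the key, achieves $v(\rho)$ in the limit.

For the upper bound, let $g+\lambda\rho$ be a supporting line of $v$ at $B/N$. Then

$$\lambda\ge0,\qquad -L-C\le g\le R,\qquad u_d\le g+\lambda\kappa_d\ \text{ for all }d.\tag{5}$$

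Force a hop after slot $N$, at a cost of at most $C$. At the start of each dwell, let the jammer compute the posterior law of the user's channel. It sorts this law as $\mu_1\ge\dots\ge\mu_M$ and scans in that order. It also knows the number $d$ of slots after which the user would hop if not jammed. We may assume $d\le T$, since the user is found within $T$ slots.

For this dwell, put

$$F(\mu)=\mathbb E[\text{reward}-g\cdot\text{length}]-\lambda H(\text{observation}).$$

It suffices to show that $F(\mu)\le0$. Indeed, the chain rule over dwells then bounds the expected total reward by $gN+\lambda H(Y^N)\le gN+\lambda B=Nv(B/N)$.

The function $F$ is convex on the polytope of sorted laws. The vertices of this polytope are the uniform laws on the first $j$ channels, for $j\in[1:M]$.

*Case $j\le dm$.* The user is certainly jammed, and $F$ equals

$$\varphi(j)=(R-g)s(j)-(L+C+g)-\lambda\log j,\qquad s(j)=\sum_{k\ge1}\Big(1-\frac{km}j\Big)^+.$$

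By (5), $\varphi(1)\le0$ and $\varphi(M)=\ell_T(u_T-g-\lambda\kappa_T)\le0$.

We claim that $s(j)/\log j$ is nondecreasing on the integers $j\ge2$. For real $j\in(im,(i+1)m)$ we have $s(j)=i-i(i+1)m/(2j)$, so $js'(j)\ge i/2\ge s(j)$. Thus $s(j)/j$ is nondecreasing, which proves the claim for $j\ge3$. Also, $s(2)=0$ unless $m=1$, and in that case $s(2)=1/2<s(3)/\log3$.

With $\theta=\log j/\log M$, the claim gives $s(j)\le\theta s(M)$. Hence $\varphi(j)\le(1-\theta)\varphi(1)+\theta\varphi(M)\le0$.

*Case $dm\le j\le M$.* The law of the observation is affine in $1/j$, so $F$ is convex in $1/j$. It is nonpositive at $j=dm$ by the first case. At $j=M$ it equals $\ell_d(u_d-g-\lambda\kappa_d)\le0$. ∎

Theorem 2 shows that narrowing the band or biasing the destinations cannot improve on time-sharing. The user should hop uniformly over the whole band, and give up some slots entirely if the key is very short.

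One might expect to save key by hopping less often. The next theorem shows that the reverse is typical.

**Theorem 3.** *We have $\kappa_1<\kappa_2<\dots<\kappa_T$ if and only if $m>T^{2/(T-1)}$. In that case, the staying-thresholds at the corner points of $v$ decrease as the key rate decreases. The condition holds whenever $m\ge5$, and whenever $m\ge2$ and $T\ge7$.*

*Proof.* The expansion

$$\chi(a)=(\log e)\Big(1-\sum_{k\ge1}\frac{a^k}{k(k+1)}\Big)$$

shows that the numerator of $\kappa_d$ in (4) is strictly concave in $d$. The denominator is positive and affine. Hence $\kappa_d\ge\kappa_{d+1}$ implies $\kappa_{d+1}>\kappa_{d+2}$, and the sequence is strictly increasing exactly when $\kappa_{T-1}<\kappa_T$. This inequality reads

$$\frac{\log M+(\log T)/(T-1)}{T+2}<\frac{\log M}{T+1},$$

which is equivalent to $m>T^{2/(T-1)}$. Finally, $T^{2/(T-1)}$ decreases in $T$, equals 4 at $T=2$, and is below 2 at $T=7$. ∎

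To see why, note that against the sweep each jamming event costs $\log M+\chi(d/T)$ key bits. This lies between $\log M$ and $\log(eM)$, however many hops are made. Faster hopping saves key because the user is caught less often.

Table I uses the parameters $R=C=5$, $L=20$, $M=60$ and $m=5$ from [3]. As the key rate falls from $0.727$ to $0.628$, the optimal threshold falls from $5$ to $1$.

**Table I.** Reward and key bits per slot.

| $K=d-1$ | 0 | 1 | 2 | 3 | 4 | 5 | 11 |
|---|---|---|---|---|---|---|---|
| Reward $u_d$ | −2.083 | 0.217 | 0.909 | 1.190 | 1.300 | 1.316 | 0.385 |
| Key rate $\kappa_d$ | 0.607 | 0.628 | 0.650 | 0.674 | 0.700 | 0.727 | 0.909 |
| Without recycling, $(\log M)/\ell_d$ | 5.907 | 3.082 | 2.148 | 1.688 | 1.418 | 1.244 | 0.909 |

## V. Self-Sustaining Keys in the Multi-User Environment

A single user always exhausts a finite key, since $\kappa_d>0$. With several users, the tie-breaks in (1) can outweigh what the jammer learns.

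**Theorem 4.** *Under the all-hopping protocol, $D>0$ for every $n$ and $K$, so finite keys never suffice. Under the random protocol with $K=0$,*

$$D=H(Y_1)-M\,\mathbb E\log\max(\nu,1),\qquad\nu\sim\mathrm{Bin}(n,1/M).\tag{6}$$

*Proof.* For the first claim, let the jammer always scan the same channels, so that they never contain a stayer. Given the complete past, in a slot with $k\ge1$ hoppers a fixed scanned channel belongs to $Y_t$ with probability $(k/M)(1-1/M)^{k-1}\in(0,1)$. At least one of any $K+1$ consecutive slots has a hopper. Hence $H(Y^N)=\Omega(N)$, while $\Gamma_t=0$.

If $K=0$, all users hop into every slot. The conditional entropy of $Y_t$ and the mean of $\Gamma_t$ then depend on neither the past nor the choice of scans, which gives (6). ∎

**Remark 1.** Let $M\to\infty$ in (6), with $T$ fixed and $n/M\to\alpha>0$. The set $Y_1$ is uniform given its size, and $|Y_1|/m\to1-e^{-\alpha}$ in probability. Therefore

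$$\frac DM\to\frac{h(e^{-\alpha})}T-\mathbb E\log\max(\Pi,1),\qquad\Pi\sim\mathrm{Poisson}(\alpha).$$

For large $M$, finite keys thus suffice at load $\alpha=1/2$ exactly when $T\ge10$, and at load $\alpha=1$ exactly when $T\ge3$.

For $K\ge1$ the jammer can exploit memory, and the number of ties depends on how the users' hopping times align. We can still locate the transition when the jammer scans a small fraction of the band.

**Theorem 5.** *Fix $K\geq0$ and $x>0$. Let $T\to\infty$ with $n/(m\log T)\to x$, where $m$ may vary arbitrarily. Then*

$$\frac Dn=\frac{\log T}{T}\times\begin{cases}1+o(1)&\text{under the all-hopping protocol},\\[4pt]1-\dfrac{x}{2(K+1)^2}+o(1)&\text{under the random protocol}.\end{cases}$$

*In particular, under the random protocol and for large $T$, finite keys suffice if $x>2(K+1)^2$ and do not suffice if $x<2(K+1)^2$.*

*Proof.* Put $d=K+1$ and $\alpha=n/M$. Then $\alpha\sim x(\log T)/T\to0$, $\log(1/\alpha)\sim\log T$, and $n/m\to\infty$. Let $k_t$, $b_t$ and $j_t$ be the numbers of hopping, blocked and jammed users in slot $t$. Note that $\mathbb Eb_t\le n\alpha$. All $o(1)$ terms below are uniform over jammers and slots.

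*Step 1: Upper bound on the jammer's information.* Fix a slot $s\in[t-K:t]$. Condition on everything before slot $s$ and on $Y_s,\dots,Y_{t-1}$. This fixes the scans through slot $t$.

Let $\mathcal C$ be the set of channels that have no stayer in slot $s$ and are not scanned in slots $s,\dots,t-1$. Then $|\mathcal C|\ge M-n-Km$. A user who communicates in slot $t$, and whose last hop was into slot $s$, is on a channel of $\mathcal C$. Permuting $\mathcal C$ in all destinations of slots $s,\dots,t$ preserves the conditional law. So such a user is jammed with probability at most $m/|\mathcal C|$.

Summing over $s$ and over the users gives

$$\mathbb Ej_t\le\frac{nm}{M-n-Km}=(1+o(1))\,m\alpha.\tag{7}$$

By subadditivity and concavity of entropy,

$$H(Y_t\mid Y^{t-1})\le m\,h(\mathbb Ej_t/m)\le(1+o(1))\frac{n\log T}{T}.$$

*Step 2: A matching lower bound.* Consider a value $y$ of $Y^N$ that contains $J$ jamming events. An event on channel $c$ in slot $t$ requires $Z_{i,s}=c$ for some user $i$ and some $s\in[t-K:t]$. Distinct events come from distinct pairs $(i,s)$, because a jammed user hops. A union bound gives $P(Y^N=y)\le(d\alpha)^J$, and hence

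$$H(Y^N)\ge\log\frac1{d\alpha}\cdot\sum_{t\le N}\mathbb Ej_t.$$

Independent uniformly random scans give $\mathbb Ej_t=(n-\mathbb Eb_t)/T\ge n(1-\alpha)/T$, and some fixed sequence of scans gives at least the same total. Thus, under either protocol,

$$\max_{\text{jammers}}\frac{H(Y^N)}N=(1+o(1))\frac{n\log T}T.\tag{8}$$

This settles the all-hopping case. From now on we use the random protocol.

*Step 3: Hopping times spread out evenly.* Let $y_t=k_t/n$. We show that the long-run time average of $\mathbb E|y_t-1/d|$ is $o(1)$ against every jammer. This is trivial for $d=1$, so let $d\ge2$.

At the start of slot $t$, define a user's *phase* as the residue modulo $d$ of the first slot from $t$ on into which it would hop if it met no further failure. A successful user keeps its phase. A blocked user moves from phase $t$ to phase $t+1$, and a jammed user moves to phase $t+1$.

At the start of slot $t$, the class of phase $t$ has size $k_t$. Let $k_t'$ be the size of the class of phase $t+1$, and let $\Phi_t$ be the sum of the squared class sizes. Then

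$$\Phi_{t+1}-\Phi_t\le2b_t(k_t'-k_t)+2b_t^2+2nj_t,\qquad0\le k_{t+1}-k_t'\le b_t+j_t.\tag{9}$$

Given the past, a hopper avoids being blocked with probability

$$\Big(1-\frac{n-k_t}M\Big)\,\mathbb E\frac1{1+\mathrm{Bin}(k_t-1,1/M)}=1-\frac{n-k_t}M-\frac{k_t-1}{2M}+O(\alpha^2).$$

So $\mathbb E[b_t\mid\text{past}]=n\alpha(\psi(y_t)+o(1))$, where $\psi(y)=y-y^2/2$.

Also, $b_t$ is at most the number of pairs of users on a common channel. Given the past, these pair events have probability at most $1/M$, and any two are independent or disjoint. Hence $\mathbb Eb_t^2\le n\alpha+(n\alpha)^2=o(n^2\alpha)$. By (7), $n\mathbb Ej_t=o(n^2\alpha)$ as well. Therefore (9) gives

$$\mathbb E[\Phi_{t+1}-\Phi_t]\le2n^2\alpha\big(\mathbb E[\psi(y_t)(y_{t+1}-y_t)]+o(1)\big).\tag{10}$$

Let $\Psi'=\psi$. For $y,y'\in[0,1]$,

$$\Psi(y')-\Psi(y)-\psi(y)(y'-y)=\int_y^{y'}(y'-z)(1-z)\,dz\ge\frac{|y'-y|^3}6.$$

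Substitute this into (10) and average over time. The $\Phi$ and $\Psi$ terms telescope, so the long-run average of $\mathbb E|y_{t+1}-y_t|^3$ is $o(1)$.

In any $d$ consecutive slots each user hops at least once, and each further hop follows a failure in that window. Hence $\mathbb E|y_t+\dots+y_{t+d-1}-1|=o(1)$. Together, these two estimates prove the claim.

*Step 4: Entropy of the tie-breaks.* We have $\mathbf 1\{\nu=2\}\le\log\max(\nu,1)\le\binom\nu2$, and at least $M-n$ channels have no stayer. Thus

$$(1-\alpha)^2\frac{k_t(k_t-1)}{2M}\le\mathbb E[\Gamma_t\mid\text{past}]\le\frac{k_t(k_t-1)}{2M}.$$

By Step 3, the long-run average of $\mathbb E\Gamma_t$ is $(1+o(1))\,n\alpha/(2d^2)$ against every jammer. Subtracting this from (8) gives the formula for $D$, and Theorem 1 gives the last assertion. ∎

**Remark 2.** At the transition of Theorem 5 the load $n/M$ tends to zero. Under either protocol, only a vanishing fraction of the users is blocked in a slot. These rare collisions nevertheless decide whether the network needs a continuing supply of key.

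## VI. Conclusion

We determined how much key is needed for the random hopping assumed in multi-band anti-jamming games. For one user, the value at every key rate is an explicit concave envelope, and a shortage of key typically calls for faster hopping. For several users, the random collision avoidance protocol can create secrecy faster than any scanning jammer removes it, which the all-hopping protocol cannot do.

Our multi-user results concern faithful reproduction of the $K$-staying policy, and do not decide whether finite keys suffice when $D=0$. They also do not give the value of the multi-user game over all keyed strategies. Below the transition, users might gain by colliding on purpose in order to produce key. Finding the best trade-off between such collisions and throughput remains open.
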